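\documentclass[a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\title{Limits to the reduction of the epidemic peak by targeted reciprocal interventions under a budget constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the SIR model with recovery rate $\gamma$, the best uniform use of a budget $Q$ of lost contacts divides the epidemic peak by $1+\gamma Q$. We determine how much more can be obtained by choosing at each time which contacts take place. The model is deterministic and uniformly seeded, contacts are reciprocal, and infected individuals are not detected. When everybody has the same usual contact rate, we prove that no intervention divides the peak by $4(1+\gamma Q)$, whatever the network, the budget and the reproduction number, even if contacts can be redirected towards the recovered. The constant is $3$ when contacts can only be removed from a positive semidefinite network. Both constants are sharp. For small peaks, we also find the leading term of the least budget in three situations: free redirection of contacts among finitely many supercritical classes, removal of contacts from any positive contact matrix in the limit of high transmission, and free redirection in the SEIR model with equal contact rates.
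\end{abstract}

\section{Introduction}

Most of what is known rigorously about ``flattening the curve'' concerns the SIR model of Kermack and McKendrick \cite{KM} with a single control, which multiplies all contacts by the same factor $1-u(t)$. The peak is minimized in \cite{Morris} for interventions of prescribed duration. In \cite{MSW,AFG}, the integral of $u$ is minimized under a cap on the prevalence, and in \cite{BL} this integral serves as a budget for reducing the final size. Molina and Rapaport \cite{MR} found that the lowest peak allowed by a budget $Q$ is exactly $I_h/(1+\gamma Q)$, where $I_h$ is the uncontrolled peak and $\gamma$ the recovery rate (see \cite{GR} for the duality with the capped problem, and \cite{MR2} for other planar dynamics). The peak thus decreases only as the inverse of the budget.

Many policies have been designed to do better by giving up uniformity. Among them are lockdowns that depend on the group \cite{ACWW}, a release of one region after another \cite{VC}, alternating shifts \cite{Meidan}, a restructuring of the social network \cite{Block}, and the redirection of contacts towards recovered people, known as shield immunity \cite{Weitz}. They have been assessed mainly by numerical means, each within its own family. The analytical results on networks that we know of address other criteria, such as the decay rate under a static lockdown \cite{MLO} or the activity in a linearized model without depletion of susceptibles \cite{Sheffield}. We are not aware of a bound on the peak that holds for all targeted policies at once. It is therefore unclear whether the formula of \cite{MR} describes the epidemic itself or only the weakness of a scalar control.

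We show that it describes the epidemic, up to a constant that we determine. Our control is the whole contact kernel of a deterministic, uniformly seeded population. It is an arbitrary symmetric function, varying with time, and the budget counts the contacts that are lost. If everybody has the same usual contact rate, then for every budget the peak exceeds one quarter of $I_h/(1+\gamma Q)$. It exceeds one third of it if contacts can only be removed from a positive semidefinite network. Neither fraction can be improved. We then identify strategies that are asymptotically optimal for small peaks. When contacts can be redirected among classes that could each sustain the epidemic alone, the classes should be exposed in the order of an explicit index. When contacts can only be removed from a positive contact matrix and the transmission rate is large, the least budget is governed by a continuous form of the min-sum vertex cover problem \cite{FLT}. Finally, for equal contact rates and free redirection, we compute the additional gain that a latent period makes possible.

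The proof in \cite{MR} rests on Green's theorem and is confined to the plane, whereas our state and control have infinite dimension. We use instead an entropy inequality. It says that the people who have not yet recovered cannot have, on average, more contacts among themselves than a critical homogeneous population. Averaging logarithms against a symmetric coupling is a known device for linear systems \cite{HSV}. Sheffield \cite{Sheffield} used it to show that subpopulations should coordinate their policies in the linearized SEIR model, and he also proved that oscillating policies allow more activity in that model. Here the coupling itself is the control, and the inequality holds for the nonlinear dynamics over the whole epidemic.

Section \ref{secDef} describes the model and three types of interventions, and Section \ref{secEnt} gives the entropy inequality. The main result is in Section \ref{secMain}. Sections \ref{secIndex}, \ref{secNet} and \ref{secSEIR} treat the three problems with small peaks, and the sharpness of the constants is obtained in Section \ref{secNet}. Numerical values and limitations are discussed in Section \ref{secNum}.

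\section{Definitions and problem statement}
\label{secDef}

The population is made of subpopulations labelled by $x\in X=[0,1]$. A label may stand for a place, an age, an occupation, or a cohort formed by the planner. For a function $f$ on $X$ and a kernel $k$ on $X^2$, we write
\[
\av{f}=\int_X f(x)\,dx,\qquad k[f]=\iint_{X^2}k(x,y)f(x)f(y)\,dx\,dy .
\]
The proportions $S(t,x)$ and $I(t,x)$ of susceptible and infected individuals follow
\begin{equation}
\label{model}
\left\{\begin{array}{l}
\dot S=-\lambda S\\
\dot I=\lambda S-\gamma I
\end{array}\right.
\qquad\text{with}\quad \lambda(t,x)=\beta\int_X k(t,x,y)I(t,y)\,dy .
\end{equation}
The control is the contact kernel $k\geq 0$, which is measurable and bounded on bounded time intervals. We denote by $n=S+I$ the proportion of individuals who have not recovered, so that $\dot n=-\gamma I$. The immunity threshold is $S_h=\gamma/\beta=1/\mathcal R_0$.

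\begin{assum}
\label{assum1}
Contacts are reciprocal: $k(t,x,y)=k(t,y,x)$. The initial condition is $I(0,x)=I_0>0$ and $S(0,x)=S_0=1-I_0>S_h$.
\end{assum}

This assumption is in force throughout, with an adapted initial condition in Section \ref{secSEIR}. Without intervention, contacts are given by a bounded symmetric kernel $k^0\geq0$, called the \emph{network}. The usual contact rate of $x$ is $d(x)=\int k^0(x,y)\,dy$. The volume of contacts between non-recovered individuals is
\[
K(t):=k(t)[n(t)] .
\]

\begin{defi}
We consider three types of interventions, each with its rate $\ell_j(t)$ of lost contacts.
\begin{enumerate}
\item \emph{Restriction}: $k\leq k^0$, and $\ell_1=(k^0-k)[1]$.
\item \emph{Restriction with immunity passports}: $k\leq k^0$, and $\ell_2=k^0[n]-K$.
\item \emph{Rewiring}: $\int k(t,x,y)n(t,y)\,dy\leq d(x)$, and $\ell_3=\big(\av{d(2n-1)}-K\big)_+$.
\end{enumerate}
An intervention of type $j$ respects the budget $Q$ if $\int_0^{+\infty}\ell_j(t)\,dt\leq Q$.
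\end{defi}

The first type contains closures of places or regions, shifts, and confinements of the form $k=(1-u(t,x))(1-u(t,y))k^0$. In the second type, a contact is never removed when one of the partners has recovered. In the third type, the planner decides who meets whom, provided that nobody exceeds their usual contact rate. The non-recovered then lack a volume $\av{dn}-K$ of contacts, of which the recovered can supply at most $\av{d(1-n)}$. Hence $\ell_3$ is the least possible loss.

Since $n(x)n(y)\geq n(x)+n(y)-1$, one has $k^0[n]\geq\av{d(2n-1)}$. A kernel $k\leq k^0$ is therefore of all three types, with $\ell_3\leq\ell_2\leq\ell_1$. In particular, lower bounds for rewiring apply to every type.

The criterion is the peak of the \emph{load} $\av{hI}$, where the severity $h>0$ satisfies $\av h=1$. For $P\geq I_0$, the least budget that keeps the load below $P$ is
\[
\cL_j(P):=\inf\Big\{\int_0^{+\infty}\ell_j\,dt\ ;\ k\text{ of type }j,\ \sup_{t\geq0}\av{hI(t)}\leq P\Big\}.
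\]

\begin{defi}
The network is \emph{regular} if $d\equiv1$. It is \emph{positive semidefinite} if $k^0[f]\geq 0$ for every $f\in L^2(X)$.
\end{defi}

The second property holds whenever people meet by attending common places, that is, when $k^0(x,y)=\sum_v a_v(x)a_v(y)$. A network with both properties satisfies
\begin{equation}
\label{psd}
k^0[n]=\av n^2+k^0[n-\av n]\geq\av n^2 .
\end{equation}

On a regular network, a uniform restriction $k=(1-u(t))k^0$ gives $\ell_1=u$ and a solution that does not depend on $x$. This is the problem of \cite{MR}, whose uncontrolled peak is
\[
I_h=1-S_h-S_h\log(S_0/S_h).
\]
The \emph{NSN} (null-singular-null) strategy with level $P\in[I_0,I_h]$ takes $u=0$ until $I=P$. It then takes $u=1-S_h/S$, which holds $I$ at $P$, until $S=S_h$, and $u=0$ afterwards. By \cite[Proposition 2]{MR}, the lowest peak among uniform restrictions with budget $Q$ is
\begin{equation}
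\label{MRformula}
\max\Big(I_0,\ \frac{I_h}{1+\gamma Q}\Big),
\end{equation}
and an NSN strategy attains it.

\section{An entropy inequality}
\label{secEnt}

As $I_0e^{-\gamma t}\leq I\leq n\leq 1$, the function
\[
\cE(t):=\av{n\log(I/n)}
\]
is locally Lipschitz. One has $\cE(0)=\log I_0$, and Jensen's inequality gives
\begin{equation}
\label{jensen}
\cE\leq\av n\log\big(\av I/\av n\big)\leq 0 .
\end{equation}
We write $\Lambda:=\log(1/I_0)$.

\begin{lem}
\label{lemEnt}
Any intervention of type 3 satisfies, for almost every $t$,
\begin{equation}
\label{entropy}
K\leq S_h\av S+\av{dI}+\frac1\beta\,\dot\cE .
\end{equation}
Consequently, for every $T>0$,
\begin{equation}
\label{entropyint}
\int_0^TK\,dt\leq S_h\int_0^T\av n\,dt+\frac{\av d}{\gamma}+\frac{\Lambda}{\beta}.
\end{equation}
\end{lem}

\begin{proof}
From \eqref{model} and $S=n-I$, one computes
\[
\dot\cE=\av{\lambda n^2/I}-\av{\lambda n}-\gamma\av S+\gamma\av{I\log(n/I)} .
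\]
The last term is nonnegative. By reciprocity,
\[
\av{\lambda n^2/I}=\frac\beta2\iint k(t,x,y)\left(n(x)^2\frac{I(y)}{I(x)}+n(y)^2\frac{I(x)}{I(y)}\right)dx\,dy\geq\beta K .
\]
Reciprocity and the constraint on contact rates also give $\av{\lambda n}\leq\beta\av{dI}$. This proves \eqref{entropy}. To obtain \eqref{entropyint}, integrate and use \eqref{jensen} together with $\gamma\int_0^TI\,dt\leq1$.
\end{proof}

Thus, over a long period, a non-recovered person has an average contact rate of at most about $S_h$ with other non-recovered persons, however the contacts are arranged.

\section{A universal bound on the peak}
\label{secMain}

In this section we compare targeted and uniform interventions in the following setting.

\begin{assum}
\label{assum2}
The network is regular and $h\equiv1$. Either $j=3$, or $j=2$ and the network is positive semidefinite.
\end{assum}

Let $\varepsilon:=1-S_h$ and
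\[
f_3(y):=\varepsilon-(1+\varepsilon)y,\qquad f_2(y):=f_3(y)+y^2 .
\]
These functions decrease from $y=0$ to their first zeros, which are $z_3=\varepsilon/(1+\varepsilon)$ and $z_2=\varepsilon$. One has $\int_0^{z_j}f_j=\kappa_j(S_h)$, where
\[
\kappa_2(s):=\frac{(1-s)^2(2+s)}{6},\qquad \kappa_3(s):=\frac{(1-s)^2}{2(2-s)}=\int_0^1\big((2-s)v-1\big)_+dv .
\]

\begin{prop}
\label{propLow}
Let Assumption \ref{assum2} hold and $I_0\leq P\leq\varepsilon^2/2$. If an intervention of type $j$ respects the budget $Q$ and keeps $\av I\leq P$, then
\begin{equation}
\label{low}
P(1+\gamma Q)\geq\kappa_j(S_h)+S_hI_0-\frac{S_h^2(P-I_0)^2}{\varepsilon^2}-S_hz_jP\log\frac1P .
\end{equation}
\end{prop}

\begin{proof}
We change the time unit so that $\gamma=1$ and $\beta=1/S_h$, and we drop the index $j$ in $f_j$, $z_j$, $\kappa_j$. Let $y=1-\av n$, so that $\dot y=\av I$. By definition, $\ell_3\geq1-2y-K$, and by \eqref{psd}, $\ell_2\geq(1-y)^2-K$. In both cases, \eqref{entropy} yields
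\begin{equation}
\label{lossrate}
\ell_j\geq f(y)-\varepsilon\dot y-S_h\dot\cE .
\end{equation}

Since $\av{\lambda S}\leq\av{\lambda n}\leq\beta\av I$, the prevalence $\av I$ grows at a rate of at most $\alpha:=\beta-1=\varepsilon/S_h$. Therefore
\[
y(t)\leq\bar y(t):=\int_0^tw(\tau)\,d\tau,\qquad\text{where } w(t):=\min(P,I_0e^{\alpha t}).
\]
Define $T$ by $\bar y(T)=z$, and let $t_0=\alpha^{-1}\log(P/I_0)$. One has $\bar y(t_0)\leq P/\alpha\leq\varepsilon/2\leq z$, and so $t_0\leq T$. With $y(T)\leq z$ and $-(1-y)\log(1-y)\leq y$, inequality \eqref{jensen} gives
\[
\cE(T)\leq(1-y(T))\log\frac{P}{1-y(T)}\leq\log P+z\log\frac1P+z .
\]
We integrate \eqref{lossrate} over $[0,T]$ and use that $f$ decreases on $[0,z]$:
\begin{equation}
\label{step1}
Q\geq\int_0^Tf(\bar y)\,dt-z-S_h\log\frac P{I_0}-S_hz\log\frac1P .
\end{equation}
Next, $\int_0^Twf(\bar y)\,dt=\kappa(S_h)$. On $[0,t_0]$ one has $f(\bar y)\geq\varepsilon-2w/\alpha$ and $dt=dw/(\alpha w)$. Hence
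\begin{align*}
P\int_0^Tf(\bar y)\,dt&=\kappa(S_h)+\int_0^{t_0}(P-w)f(\bar y)\,dt\\
&\geq\kappa(S_h)+S_hP\log\frac P{I_0}-S_h(P-I_0)-\frac{(P-I_0)^2}{\alpha^2}.
\end{align*}
Multiply \eqref{step1} by $P$, insert this bound and add $P$ to both sides. The terms in $\log(P/I_0)$ cancel, and \eqref{low} follows because $1-S_h-z\geq0$.
\end{proof}

The NSN strategy is thus nearly optimal for small peaks, once the contacts of the recovered are taken into account.

\begin{coro}
\label{coroNSN}
Under Assumption \ref{assum2}, for $I_0\leq P\leq\varepsilon^2/2$,
\[
\frac{\kappa_j(S_h)}{\gamma P}-\frac{2+\log(1/P)}{\gamma}\leq\cL_j(P)\leq\frac{\kappa_j(S_h)}{\gamma P}.
\]
The upper bound is achieved by $k=(1-u)k^0$, where $u$ is the NSN control with level $P$.
\end{coro}

\begin{proof}
The lower bound follows from \eqref{low}. The NSN strategy is defined because $I_h\geq\varepsilon+S_h\log S_h\geq\varepsilon^2/2$. Its loss vanishes outside the singular arc. On this arc, $K=S_hn^2/S\geq S_hn$, so that $\ell_j\leq f_j(1-n)_+$, while $\dot n=-\gamma P$. Integration gives the upper bound.
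\end{proof}

Our main result holds without any smallness condition.

\begin{theo}
\label{theoMain}
On a regular network, every intervention of type 1, 2 or 3 that respects a budget $Q\geq0$ satisfies
\[
\sup_{t\geq0}\av{I(t)}>\frac14\,\frac{I_h}{1+\gamma Q}.
\]
If the network is also positive semidefinite, every intervention of type 1 or 2 that respects this budget satisfies
\[
\sup_{t\geq0}\av{I(t)}>\frac13\,\frac{I_h}{1+\gamma Q}.
\]
\end{theo}

\begin{proof}
It is enough to treat the two cases of Assumption \ref{assum2}. Let $c=j+1$ and $P=\sup_t\av{I(t)}$. We have to show that $P(1+\gamma Q)>I_h/c$, and we may assume that $P\leq I_h/c$.

We first locate $P$. As $I_h<\varepsilon$, one has $I_0\leq P<\varepsilon/c$, and then
\[
-\log(1-I_0)\leq\frac{I_0}{1-I_0}\leq\frac{cI_0}{c-\varepsilon}\leq\frac{cI_0}{2+S_h}.
\]
We combine this with the classical inequality
\begin{equation}
\label{logineq}
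\log\frac1s\geq\frac{2(1-s)}{1+s},\qquad 0<s\leq1,
\end{equation}
in the expression $I_h=\varepsilon+S_h\log S_h-S_h\log(1-I_0)$. The result is
\begin{equation}
\label{P1}
P\leq\frac{I_h}c\leq P_1+\Delta,\qquad\text{where } P_1:=\frac{\varepsilon^2}{c(1+S_h)},\quad\Delta:=\frac{S_hI_0}{2+S_h}.
\end{equation}
Since $I_0\leq P$, this implies $P\leq(1+S_h/2)P_1\leq\varepsilon^2/3$, and Proposition \ref{propLow} applies.

We now estimate the terms of \eqref{low}. The expressions of $\kappa_2$ and $\kappa_3$ give
\[
\kappa_j(S_h)\geq\frac{\varepsilon^2}{c}\Big(1+\frac{S_h}2\Big)=P_1\Big(1+\frac32S_h+\frac12S_h^2\Big).
\]
By \eqref{P1}, $P-I_0\leq P_1$, so that $(P-I_0)^2/\varepsilon^2\leq P_1/3$. Moreover,
\[
P\log(1/P)\leq(P_1+\Delta)\log(1/P_1).
\]
This is clear if $P\geq P_1$. If $P<P_1$, it holds because $p\log(1/p)$ increases on $(0,1/e)$ and $P_1\leq1/3$.

We claim that $z_j\log(1/P_1)\leq3/2$. For $j=2$, this quantity equals
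\[
\varphi(\varepsilon):=\varepsilon\log\frac{3(2-\varepsilon)}{\varepsilon^2}.
\]
The function $\varphi$ is concave on $(0,1]$, with $\varphi(3/5)=\frac35\log\frac{35}3<1.48$ and $\varphi'(3/5)=\log\frac{35}3-\frac{17}7\in(0,0.03)$. Its tangent at $3/5$ shows that $\varphi<3/2$. For $j=3$, the quantity equals $(\varphi(\varepsilon)+\varepsilon\log\frac43)/(1+\varepsilon)$, which is also less than $3/2$.

As $S_hI_0=(2+S_h)\Delta$, inequality \eqref{low} now gives
\begin{align*}
P(1+\gamma Q)&\geq P_1\Big(1+\frac32S_h+\frac12S_h^2\Big)+(2+S_h)\Delta-\frac13S_h^2P_1-\frac32S_h(P_1+\Delta)\\
&=P_1\Big(1+\frac{S_h^2}6\Big)+\Big(2-\frac{S_h}2\Big)\Delta\ >\ P_1+\Delta\ \geq\ \frac{I_h}c .\qedhere
\end{align*}
\end{proof}

Both constants are the best possible, as Corollary \ref{coroSharp} will show.

\begin{rem}
The proof uses the initial condition only through $n(0)\equiv1$, $\av{I(0)}$ and $\cE(0)$. If $I(0,\cdot)=1-S(0,\cdot)$ has mean $I_0$ and is bounded away from zero, Theorem \ref{theoMain} therefore remains true with $Q$ replaced by $Q+(\log I_0-\av{\log I(0)})/\beta$.
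\end{rem}

\section{Optimal rewiring of a heterogeneous population}
\label{secIndex}

In this section and the next, contact rates and severities may differ across the population.

\begin{assum}
\label{assum3}
The set $X$ is divided into $q$ classes of measures $N_i>0$. The kernel $k^0$ is constant on each product of two classes, and $h$ is constant on each class.
\end{assum}

We write $d_i$ and $h_i$ for the values on class $i$. Interventions remain free to subdivide the classes. By the \emph{small-peak regime} we mean the limit
\[
P\to0,\qquad I_0\leq P,\qquad P\Lambda\to0,
\]
with all other parameters fixed. Constants in $O(\cdot)$ do not depend on $P$ or $I_0$. Note that $\log(1/P)\leq\Lambda$.

\begin{defi}
A \emph{schedule} is a family $(n_r)_{r\in[0,1]}$ of functions from $X$ to $[0,1]$ that are constant on each class, non-increasing in $r$, and such that $\av{hn_r}=1-r$. A \emph{pause} consists in applying $k=0$ during a time $(2/\gamma)\log(1/P)$.
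\end{defi}

A pause multiplies $I$ by $P^2$ and costs $O(\Lambda)$.

We number the classes by non-increasing values of the index
\begin{equation}
\label{index}
\frac{2d_i-S_h}{h_i},
\end{equation}
and denote by $(n_r^\star)$ the schedule that brings class $1$ down to zero, then class $2$, and so on. Let
\[
g(r):=\av{(2d-S_h)n_r^\star}-\av d .
\]

\begin{theo}
\label{theoIndex}
Let Assumption \ref{assum3} hold, with $d_i>S_h$ for every $i$. In the small-peak regime,
\[
\cL_3(P)=\frac1{\gamma P}\int_0^1g(r)_+\,dr+O(\Lambda).
\]
This value is achieved by letting the epidemic go through one class at a time, in the order of the index \eqref{index}.
\end{theo}

\begin{proof}
\emph{Lower bound.} The function $g$ decreases from $\av d-S_h>0$ to $-\av d$. Let $r^\star$ be its zero and $T=r^\star/(\gamma P)$. If the load stays below $P$, then $\av{h(1-n(t))}\leq\gamma Pt$. Among the functions $0\leq n\leq1$ with $\av{h(1-n)}\leq r$, the quantity $\av{(2d-S_h)n}$ is smallest for $n_r^\star$, by the greedy rule for the fractional knapsack problem. With \eqref{entropyint}, we obtain
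\[
\int_0^T\ell_3\,dt\geq\int_0^T\big(\av{(2d-S_h)n}-\av d\big)dt-\frac{\av d}\gamma-\frac\Lambda\beta\geq\int_0^Tg(\gamma Pt)\,dt-O(\Lambda).
\]

\emph{Upper bound.} We use kernels that vanish between distinct classes and equal $c_i(t)/(N_in_i(t))$ within class $i$, with $0\leq c_i\leq d_i$. They are of type 3, and $K=\av{cn}$. With $p_i=I_i/n_i$, the dynamics read
\[
\dot I_i=\big(\beta c_i(1-p_i)-\gamma\big)I_i,\qquad \dot p_i=(\beta c_i-\gamma)p_i(1-p_i).
\]
Let $P'=P-P^2$. The strategy has $q$ stages, and stage $i$ starts with a pause. We then set $c_l=0$ for $l<i$ and $c_l=S_h$ for $l>i$, and class $i$ goes through two phases:
\begin{enumerate}
\item[(a)] $c_i=d_i$, until $N_ih_iI_i=P'$;
\item[(b)] $c_i=S_h/(1-p_i)$, which keeps $I_i$ constant, until $p_i=1-S_h/d_i$.
\end{enumerate}
After stage $q$ we set $k=0$. For $l\neq i$, $I_l$ is non-increasing during stage $i$ and is at most $P^2$ after the pause. Hence the load never exceeds $P$.

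We check by induction that each stage lasts $O(1/P)$. While class $i$ is waiting, $p_i$ is constant outside the pauses and $I_i\leq P^2$ after the first pause. The class therefore enters phase (a) with $n_i=1-O(P)$ and $I_i\geq I_0P^{2q}/2$. As long as $p_i\leq(1-S_h/d_i)/2$, $I_i$ grows at a rate of at least $(\beta d_i-\gamma)/2$, so $n_i$ loses only $O(P)$ and $p_i$ remains $O(P)$. Phase (a) thus lasts $O(\Lambda)$. Phase (b) lasts at most $N_ih_i/(\gamma P')$ and ends with $n_i=I_i/p_i=O(P)$.

During phase (b), the quantity $r=\sum_{l<i}N_lh_l+N_ih_i(1-n_i)$ increases at speed $\gamma P'$. One has $n\leq n_r^\star+O(P)$ and $K\geq S_h\av n-O(P)$, so that $\ell_3\leq g(r)_++O(P)$. The phases (b) together cost at most $(\gamma P')^{-1}\int_0^1g_++O(1)$. The pauses and the phases (a) cost $O(\Lambda)$. After the last stage, $n=O(P)$ and $\ell_3=0$. We conclude with $1/P'=1/P+O(1)$.
\end{proof}

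\section{Optimal restrictions on a given network}
\label{secNet}

When contacts can only be removed, the geometry of the network matters. It does so through the number
\[
\mu:=\inf\Big\{\int_0^1k^0[n_r]\,dr\ ;\ (n_r)\text{ is a schedule}\Big\}.
\]
For $h\equiv1$, a schedule ranks the individuals from $0$ to $1$, and each contact is charged the smaller of the ranks of its two partners. This is a continuous version of the min-sum vertex cover problem of Feige, Lov\'asz and Tetali \cite{FLT}.

\begin{theo}
\label{theoNet}
Let Assumption \ref{assum3} hold with $k^0>0$, and fix $\gamma$. For every $\eta>0$ there is $\beta_0$ such that, for $\beta\geq\beta_0$, one has in the small-peak regime
\[
\mu-S_h\leq\liminf\gamma P\cL_2(P)\leq\limsup\gamma P\cL_1(P)\leq\mu+\eta .
\]
The first inequality holds for every $\beta>\gamma$.
\end{theo}

\begin{proof}
\emph{Lower bound.} Take an intervention with load at most $P$. The function $r(t)=\av{h(1-n(t))}$ is increasing and satisfies $r(t)\leq\gamma Pt$. Let $n_{r(t)}$ be the function obtained by averaging $n(t)$ on each class. We extend this family linearly to $n_1=0$, which gives a schedule. For $t\leq T:=1/(\gamma P)$, one has $k^0[n(t)]=k^0[n_{r(t)}]\geq k^0[n_{\gamma Pt}]$. Then \eqref{entropyint} gives
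\[
\int_0^T\ell_2\,dt\geq\frac{\mu-S_h}{\gamma P}-\frac{\av d}\gamma-\frac\Lambda\beta .
\]

\emph{The strategy.} Fix a schedule $(n_r)$ and an integer $M$. We divide $X$ into cohorts $X_1,\dots,X_M$, where $X_m$ contains the fraction $n_{(m-1)/M}-n_{m/M}$ of each class. Thus $\int_{X_m}h=1/M$. Let $k_-,k_+$ and $h_-,h_+$ be the extreme values of $k^0$ and $h$, and set
\[
a=\frac{k_-}{h_+},\qquad\theta=\frac{S_h}a,\qquad\delta=(2M\theta)^3,\qquad B=\frac{k_+}{S_h},\qquad P'=P-BP^2 .
\]
Since $\delta$ is of order $\beta^{-3}$ and $B$ of order $\beta$, for $\beta$ large enough one has
\begin{equation}
\label{large}
8M\theta\leq1,\qquad B\geq1,\qquad \delta B(1+B)\leq1 .
\end{equation}
At stage $m=1,\dots,M$, we split the population into
\[
D=\bigcup_{l\leq m-3}X_l,\qquad W=X_{m-2}\cup X_{m-1}\cup X_m,\qquad F=\bigcup_{l>m}X_l,
\]
with $X_l=\emptyset$ for $l\leq0$. The stage starts with a pause. Then we take $k=k^0$ on $D\times D$, $D\times F$ and $F\times D$. On $W\times W$ we take the constant value
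\[
k=\frac{a(1-u(t))H}{\int_WI}\leq k_-,\qquad\text{where } H:=\int_WhI,\quad u(t)\in[0,1].
\]
All other contacts are removed. With $Y:=\int_WhS$, one gets
\[
\dot Y=-\beta a(1-u)YH,\qquad\dot H=\beta a(1-u)YH-\gamma H .
\]
This is a scalar SIR model with threshold $\theta$. We apply to it the NSN strategy with level $P'$, and end the stage when $Y=\theta$.

\emph{Analysis of a stage.} We show by induction that, for small $P$, each stage starts with $S\geq1/2$ on $X_m\cup F$ and $S\leq\delta$ on $D$, and lasts $O(1/P)$.

After the pause, $I\leq P^2$ everywhere. On $D$ one has $\dot I\leq\gamma\big(\delta B(\sup_DI+\sup_FI)-I\big)$, and on $F$ one has $\dot I\leq\gamma(B\sup_DI-I)$. By \eqref{large}, the constants $P^2$ on $D$ and $BP^2$ on $F$ form a supersolution. The load outside $W$ is therefore at most $BP^2$, and the total load is at most $P$. Furthermore, $\lambda=O(P^2)$ on $F$.

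In $W$, the stage starts with $4\theta\leq1/(2M)\leq Y\leq\theta+1/M$. We also need a lower bound on $H$. Before the first pause, $H=I_0/M$. For $m>1$, all the individuals of the previous set $W$ were exposed to the same force of infection, and $X_{m-1}$ held at least one sixth of the previous $Y$. This cohort thus carried a load of at least $(P'-P^2)/6$ at the end of stage $m-1$. In both cases, $\log(1/H)=O(\Lambda)$ after the pause.

While $u=0$ and $Y\geq2\theta$, one has $\dot H\geq\gamma H$ and $|\dot Y|\leq2\dot H$. Hence $H$ reaches $P'$ in a time $O(\Lambda)$, before $Y$ falls to $2\theta$. On the singular arc, $\dot Y=-\gamma P'$, so the arc lasts at most $1/(M\gamma P')$.

During the stage, $S$ is multiplied by the same factor at every point of $W$, and this factor is at most $2M\theta$. A cohort spends three stages in $W$ before joining $D$, so it joins with $S\leq\delta$. On $F$, a force of infection $O(P^2)$ has acted for a time $O(1/P)$, so $S=1-O(P)$. This completes the induction.

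\emph{End of the epidemic.} After stage $M$, one has $\av{hn}\leq\theta+\delta+P$. We then apply the Lipschitz feedback $k=\min(1,2-2\av{hI}/P)\,k^0$, which keeps the load below $P$. It removes contacts only when $\av{hI}>P/2$, and therefore during a total time of at most $2(\theta+\delta+P)/(\gamma P)$.

\emph{Budget.} On the singular arc of stage $m$,
\[
\ell_1\leq k^0[\mathbf 1_F]+2k_+|W|\leq k^0[n_{m/M}]+\frac{6k_+}{Mh_-}.
\]
The other parts of the stages cost $O(\Lambda)$. As $k^0[n_r]$ is non-increasing in $r$, we obtain
\[
\limsup\gamma P\cL_1(P)\leq\int_0^1k^0[n_r]\,dr+\frac{6k_+}{Mh_-}+2k_+(\theta+\delta).
\]
It remains to choose a nearly optimal schedule, then $M$ large, and then $\beta_0$ large.
\end{proof}

\begin{coro}
\label{coroSharp}
Under Assumption \ref{assum3}, a regular network with $h\equiv1$ has $1/4\leq\mu\leq1/3$, and $\mu=1/3$ if it is positive semidefinite. The constants $1/4$ and $1/3$ of Theorem \ref{theoMain} cannot be increased, even for interventions of type 1.
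\end{coro}

\begin{proof}
The schedule $n_r\equiv1-r$ gives $\mu\leq1/3$, and the inequality $k^0[n_r]\geq(1-2r)_+$ gives $\mu\geq1/4$, as for regular graphs in \cite{FLT}. In the positive semidefinite case, \eqref{psd} gives $\mu\geq1/3$.

Let $k^0>0$ be regular, and take $I_0=P\to0$ and $Q=\cL_1(P)+1$. By Theorem \ref{theoNet}, $P(1+\gamma Q)\leq\mu+\eta+o(1)$ for $\beta\geq\beta_0$. Meanwhile $I_h$ tends to $1-S_h+S_h\log S_h$, which is arbitrarily close to $1$ for large $\beta$. So no constant larger than $\mu$ is valid on this network. The network $k^0\equiv1$ is positive semidefinite and has $\mu=1/3$. Finally, take two classes of measure $1/2$, with $k^0=b\in(0,1)$ within each class and $k^0=2-b$ between them. A function $n$ with values $n^{(1)},n^{(2)}$ on the classes satisfies $k^0[n]\leq n^{(1)}n^{(2)}+b/2$. Bringing one class down to zero before the other gives $\mu\leq1/4+b/2$, and $b$ is arbitrarily small.
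\end{proof}

\section{The effect of a latent period}
\label{secSEIR}

Alternating shifts are meant to exploit the delay between infection and infectiousness \cite{Meidan,Sheffield}, which the SIR model ignores. We therefore consider the SEIR model
\[
\dot S=-\lambda S,\qquad\dot E=\lambda S-\sigma E,\qquad\dot I=\sigma E-\gamma I,
\]
with $\beta>\gamma$ and the uniform initial condition $I=I_0$, $E=\gamma I_0/\sigma$, $S=1-E-I$. We now set $n=S+E+I$. The definitions of $\lambda$, $K$, $\ell_3$ and $\cL_3$ are unchanged.

Let $\nu_1=\min(\sigma,\gamma)$ and $\nu_2=\max(\sigma,\gamma)$. Without contacts, the infection decays at the rate $\nu_1$. Without intervention, it initially grows at the rate $\alpha>0$ defined by $(\alpha+\nu_1)(\alpha+\nu_2)=\beta\sigma$. We set
\[
S_\star:=\frac{\nu_1}{\nu_1+\alpha}.
\]
From $(1+\alpha/\nu_1)(1+\alpha/\nu_2)=1/S_h$, one gets $S_h<S_\star\leq\sqrt{S_h}$, with equality when $\sigma=\gamma$.

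\begin{theo}
\label{theoSEIR}
For the SEIR model on a regular network with $h\equiv1$, one has $\gamma P\cL_3(P)\to\kappa_3(S_\star)$ in the small-peak regime.
\end{theo}

\begin{proof}
\emph{Lower bound.} The variable $V=E+(1-\gamma/\sigma)_+I$ lies in $(0,1]$ and satisfies
\[
\dot V=\lambda S-\nu_1V,\qquad\dot I=\sigma V-\nu_2I .
\]
Let $\nu=\nu_2-\nu_1$. The function $Z=\sigma V-\nu I$ is positive at $t=0$ and solves $\dot Z=\sigma\lambda S-\nu_2Z$. Hence $\zeta:=\sigma V/I\geq\nu$ at all times. For $\omega\in[0,1]$, define
\[
\cE_\omega=\av{n(\omega\log V+(1-\omega)\log I)}\leq0 .
\]
Since $\dot n$ and both logarithms are nonpositive,
\[
\dot\cE_\omega\geq\omega\av{\lambda nS/V}+(1-\omega)\av{n(\zeta-\nu)}-\nu_1\av n .
\]
Let $d\pi=k(t,x,y)n(x)n(y)\,dx\,dy$, a symmetric measure of mass $K$, and write
\[
\xi=\sqrt{\zeta(x)\zeta(y)},\qquad\chi=\frac{S(x)S(y)}{n(x)n(y)}\in[0,1].
\]
Symmetrizing as in Lemma \ref{lemEnt} gives $\av{\lambda nS/V}\geq\beta\sigma\int\sqrt\chi\,\xi^{-1}d\pi$. Since $\zeta\geq\nu$ and $\int k(t,x,y)n(y)\,dy\leq1$, symmetrizing also gives $\av{n(\zeta-\nu)}\geq\int(\xi-\nu)\,d\pi$. We apply the inequality of arithmetic and geometric means to the terms in $\xi^{-1}$ and $\xi$, and use $\chi^{1/4}\geq\chi$ and $\int\chi\,d\pi\geq K-2\av{E+I}$. This yields
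\[
\dot\cE_\omega\geq\Big(2\sqrt{\omega(1-\omega)\beta\sigma}-(1-\omega)\nu\Big)K-2\sqrt{\beta\sigma}\,\av{E+I}-\nu_1\av n .
\]
The maximum over $\omega$ of the coefficient of $K$ is the largest eigenvalue of the matrix $\left(\begin{smallmatrix}0&\sqrt{\beta\sigma}\\ \sqrt{\beta\sigma}&-\nu\end{smallmatrix}\right)$, namely $\alpha+\nu_1$. Moreover, $\int_0^\infty\av{E+I}\,dt\leq1/\sigma+1/\gamma$ and $|\cE_\omega(0)|=O(\Lambda)$. Therefore, uniformly in $T$,
\[
\int_0^TK\,dt\leq S_\star\int_0^T\av n\,dt+O(\Lambda).
\]
If $\av I\leq P$, then $\av n\geq1-\gamma Pt$. Integrating $\ell_3\geq2\av n-1-K$ up to the time $T$ at which $(2-S_\star)(1-\gamma PT)=1$ gives $\cL_3(P)\geq\kappa_3(S_\star)/(\gamma P)-O(\Lambda)$.

\emph{Upper bound.} Fix an integer $M$ and a rational number $a=a_1/a_2\in(0,S_\star)$. Consider the linear system $\dot E=\beta vI-\sigma E$, $\dot I=\sigma E-\gamma I$, where $v$ alternates between $1$ during a time $a\Theta$ and $0$ during a time $(1-a)\Theta$. Its monodromy matrix has norm at most a constant times $(1+\Theta)e^{(a\alpha-(1-a)\nu_1)\Theta}$. The exponent is negative, so we can fix $\Theta$ such that the system is exponentially stable.

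We first apply $k=0$ during a time $(3/\nu_1)\log(1/P)$. Meanwhile $I\leq I_0$. At the end, $E+I\leq P^2$, and $\log(1/E)$ and $\log(1/I)$ are $O(\Lambda)$. We divide $X$ into $M$ equal cohorts, and each cohort into $a_2$ equal groups. The first cohort forms the active set $W$, and the others wait.

A waiting group $G$ has only internal contacts, with the kernel $v(t)/|G|$. The phases of the groups are shifted by $\Theta/a_2$, so that a fraction $a$ of each waiting cohort has contacts at any time. By comparison with the linear system, waiting groups keep $E+I=O(P^2)$ and $S=1-O(P)$.

The set $W$ also has only internal contacts. Denote integrals over $W$ by a subscript, and let $P'=P-P^{3/2}$. We take on $W\times W$ the constant kernel, at most $1/n_W$, for which the incidence in $W$ equals
\[
\min(\gamma P',\ \beta S_WI_W/n_W).
\]
Each time $S_W$ falls to $\sqrt P$, one more cohort joins $W$. When $\av n$ reaches $1/2$, we set $k=0$ for ever, and $\ell_3$ vanishes from then on.

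The total incidence is at most $\gamma P'+O(P^2)$. Hence $\av I\leq P'+O(P^2)\leq P$ and $\av E=O(P)$. In particular, $\av n$ reaches $1/2$ before the cohorts are exhausted. Also $S_W/n_W=1-O(\sqrt P)$, so $(E_W,I_W)$ is a supersolution of the cooperative system
\[
\dot E=\min(\gamma P',\beta'I)-\sigma E,\qquad\dot I=\sigma E-\gamma I,\qquad\text{where }\beta'=(\beta+\gamma)/2>\gamma .
\]
A solution of this system that starts at a small multiple of the positive unstable eigenvector is non-decreasing, and grows exponentially until $\beta'I=\gamma P'$. Thus, after a time $O(\Lambda)$, the incidence in $W$ equals $\gamma P'$, and $\av S$ decreases at a speed of at least $\gamma P'$.

Finally, $n_W\leq1/M+O(\sqrt P)$, so the waiting cohorts provide $K\geq a\av S-1/M-O(\sqrt P)$. Therefore
\[
\ell_3\leq\big((2-a)\av S-1\big)_++\frac1M+O(\sqrt P).
\]
Integrating with $\av S$ as the variable gives $\limsup\gamma P\cL_3(P)\leq\kappa_3(a)+1/M$. We let $M\to\infty$ and $a\to S_\star$.
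\end{proof}

\begin{rem}
\label{remSEIR}
The gain remains bounded, whatever the mean latent period. Let $\kappa_0:=1-S_h+S_h\log S_h$ be the limit of $I_h$ as $I_0\to0$, and let $s=\sqrt{S_h}$. By \eqref{logineq}, $\kappa_0\leq(1-s)^2(1+3s)/(1+s)$. As $\kappa_3$ is decreasing,
\[
\frac{\kappa_0}{\kappa_3(S_\star)}\leq\frac{2(2-s)(1+3s)}{1+s}=22-6(1+s)-\frac{12}{1+s}\leq22-12\sqrt2<5.03 .
\]
For $\sigma=\gamma$ and $\mathcal R_0=4$, the ratio is about $4.84$. The constant $1/4$ of Theorem \ref{theoMain} therefore does not extend to the SEIR model.
\end{rem}

\section{Numerical illustrations and discussion}
\label{secNum}

Take the values used in \cite{MR}: $\beta=0.21$, $\gamma=0.07$, $I_0=10^{-6}$ and $Q=28$. The uncontrolled peak is $0.300$, and the best uniform restriction lowers it to $0.1015$. By Theorem \ref{theoMain}, no intervention with this budget on a regular network brings it down to $0.025$. If the network is positive semidefinite, no restriction brings it down to $0.033$.

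For equal contact rates and severities, Table \ref{table} gives the limit of $\gamma P$ times the least budget, according to \eqref{MRformula}, Corollary \ref{coroNSN} and Theorem \ref{theoSEIR}.

\begin{table}[ht!]
\begin{center}
\begin{tabular}{l|cccccc}
$\mathcal R_0$ & $1.5$ & $2$ & $3$ & $5$ & $10$ & $\infty$\\
\hline\hline
SIR, uniform restriction & $0.063$ & $0.153$ & $0.300$ & $0.478$ & $0.670$ & $1$\\
SIR, passports (positive semidefinite network) & $0.049$ & $0.104$ & $0.173$ & $0.235$ & $0.284$ & $1/3$\\
SIR, rewiring & $0.042$ & $0.083$ & $0.133$ & $0.178$ & $0.213$ & $1/4$\\
SEIR with $\sigma=\gamma$, rewiring & $0.014$ & $0.033$ & $0.063$ & $0.098$ & $0.139$ & $1/4$
\end{tabular}
\caption{Limit of $\gamma P$ times the least budget in the small-peak regime.}
\label{table}
\end{center}
\end{table}

For $\mathcal R_0=3$ in the SIR model, passports save about $42\%$ of the budget and rewiring about $56\%$. By Corollary \ref{coroNSN}, these savings come entirely from the contacts of the recovered. Once these are used, the uniform NSN strategy is optimal at leading order, and regional timing or shifts add nothing. Other forms of targeting become useful for three different reasons. Classes may differ in contact rate or severity (Theorem \ref{theoIndex}). The order of exposure may reveal who is immune and place immunity where it covers the most contacts (Theorem \ref{theoNet}). A latent period may be exploited by shifts (Theorem \ref{theoSEIR}); for $\mathcal R_0=3$ and $\sigma=\gamma$, this roughly halves the budget again.

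These results have limits. The model treats every subpopulation as large, and does not distinguish its infected members from its susceptible ones. It therefore says nothing about testing and isolation, small closed bubbles, or stochastic extinction. Measures that protect only one partner of a contact break reciprocity and are not covered either. The strategies of Sections \ref{secIndex} to \ref{secSEIR} minimize lost contacts without regard to the total number of infections, and serve as benchmarks. Finally, for restrictions on a general network, we have identified the leading term of the least budget only in the limit of large $\beta$. Its value for a fixed $\beta$ remains open.

\end{document}
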